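# DETECTION AND LOCALIZATION OF VARIANCE CHANGES UNDER A TREND WITH ARBITRARILY MANY MEAN JUMPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how small a variance change can be detected, and how accurately it can be located, when the mean both drifts and jumps. The drift is $\alpha$-Hölder. There are up to $s$ jumps, of arbitrary sizes and at unknown locations at least $\ell\ge2$ observations apart. For Gaussian errors we obtain the minimax rates of detection, localization and variance estimation, up to constants and for all $s$ and $\ell$. When $\alpha\ge1/2$, the known-mean rates are attained even with $n/2$ jumps in $n$ observations, so the mean need not be segmented. For rougher trends, drift and jumps together can conceal a variance change that neither conceals alone. For example, with $\ell$ fixed and $s$ unrestricted, the detection boundary is $n^{-(1+4\alpha)/6}$ for $1/8\le\alpha\le1/2$. We also give a tuning-free test whose null limit is the same for every error distribution.

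## 1 INTRODUCTION

Classical procedures for variance change-points take the mean to be constant (Inclán & Tiao, 1994; Chen & Gupta, 1997). Gao et al. (2019) allowed a smooth mean. Anonymous (2026) added one mean jump and alternated between fitting the mean and testing the residuals, reporting a localization error of $O_P((\log n)^4(\log\log n)^2)$ for a variance change of fixed size. That strategy depends on segmenting the mean, which is impossible when the jumps are numerous and small. It leaves open how much a drifting and jumping mean really obstructs inference on the variance.

The two nuisances have mostly been studied separately. Without jumps, an $\alpha$-Hölder mean adds $n^{-2\alpha}$ to the error of variance estimation (Wang et al., 2008) and to the separation rate of heteroskedasticity testing (Kotekal & Kundu, 2023). Without drift, more than order $\sqrt n$ isolated outliers rule out $\sqrt n$-consistency (Comminges et al., 2021). Joint changes in piecewise-constant moments are treated by Luo et al. (2026), and jump detection in trends by Wu & Zhou (2019) and Pein (2021). Difference-based variance estimators and tests tolerate a non-constant mean under various sufficient conditions (Müller & Stadtmüller, 1999; Tecuapetla-Gómez & Munk, 2017; Schmidt et al., 2021). The closest work is Hao et al. (2023). They show that quadratic variance estimators can be unbiased over piecewise-constant means whose segments have length at least two. Their model has no drift, and their risk grows with the squared jump sizes. To our knowledge, minimax rates were not known when drift and many jumps coexist.

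Our contributions are as follows.

1. **Methodology.** We construct variance estimators that never fit the mean and whose errors are bounded uniformly over jump sizes. They exploit the fact that even weak evidence of a jump at one place is evidence against a jump nearby.
2. **Theory.** We prove matching upper and lower bounds for detection, localization and estimation. The rates contain a new term for the interaction of drift and jumps. The lower bound uses a dependent prior to respect the spacing of the jumps.

Section 2 gives the model, Section 3 the procedures and Section 4 the results. Section 5 concludes. All proofs are in the Appendix.

## 2 MODEL SETUP

We observe
$$y_i=\mu_i+\sigma_i\epsilon_i,\qquad i=1,\dots,n,$$
where the $\epsilon_i$ are independent $N(0,1)$, except in Theorem 4.3. Here $\sigma_i=\sigma$ for $i\le\tau$ and $\sigma_i=\delta$ for $i>\tau$. We assume $\tau\in[n/4,3n/4]$ and $\sigma^2,\delta^2\in[1,K]$ for a fixed $K\ge2$. The size of the change is $\rho=|\delta^2-\sigma^2|$.

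Fix $\alpha\in(0,1]$ and $L>0$. Put $a=Ln^{-\alpha}$ and $d_i=\mu_{i+1}-\mu_i$. The mean belongs to the class $\mathcal M(a,s,\ell)$ defined as follows:

> $|d_i|\le a$ outside a set of at most $s$ indices, called jumps, any two of which differ by at least $\ell$.

Throughout, $s\ge1$ and $\ell\ge2$ are arbitrary integers that may depend on $n$. Jump sizes are unrestricted. The class covers piecewise $\alpha$-Hölder means with unrelated pieces. Sobolev pieces with $\int(f')^2\le L^2$ satisfy the condition with $\alpha=1/2$, so the means of Anonymous (2026) are covered with $s=1$.

For a block of $m$ observations, let $p=\min(s/m,1/\ell)$. The block contains at most $pm+1$ jumps. Define
$$J_m(w)=\min\left\{\frac{pa}{\sqrt{w\log(e+mp^2a^2/w)}},\ \left(\frac{pa^2}{w^2\sqrt m}\right)^{1/3}\right\},\qquad r(m)=m^{-1/2}+a^2+J_m(\ell).\tag{1}$$

## 3 METHOD

### 3.1 VARIANCE ESTIMATION FROM SHORT WINDOWS

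Consider a block $y_1,\dots,y_m$ with constant variance $\sigma^2$. Write $D_i=y_{i+1}-y_i$, and let "ave" denote the average over $2\le i\le m-1$. All estimates are truncated to $[1,K]$, and are set to $1$ when undefined.

The first estimator is
$$\hat\sigma^2=-t^{-2}\log\operatorname{ave}\{\cos tD_{i-1}+\cos tD_i-\cos t(D_{i-1}+D_i)\},\qquad t^2=1\vee\frac{\log(e+mp^2a^2)}{4K}.\tag{2}$$
A jump enters once with each sign and cancels. This is a bounded version of the lag cancellation in Müller & Stadtmüller (1999) and Hao et al. (2023). The growing frequency follows Cai & Jin (2010) and Comminges et al. (2021).

For the second estimator, put
$$\phi=\operatorname{ave}\big(\cos d_{i-1}+\cos d_i,\ \cos(d_{i-1}+d_i),\ \cos(d_{i-1}-d_i)\big),$$
and let $V=2-\phi_1$, $\beta=\phi_1-\phi_2-1$ and $\gamma=1-\phi_1+(\phi_2+\phi_3)/2$. We will show that
$$|\beta|\le a^2+3a\sqrt{(p+1/m)V},\qquad 0\le\gamma\le a^2V.\tag{3}$$
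Define $\hat\phi$ like $\phi$, with $D_i$ in place of $d_i$. The estimator is the variance coordinate of a minimizer of
$$\big|\hat\phi-(e^{-\sigma^2}\phi_1,\ e^{-\sigma^2}\phi_2,\ e^{-3\sigma^2}\phi_3)\big|\tag{4}$$
over $(\sigma^2,\phi)\in[1,K]\times[-2,2]^3$, subject to (3).

### 3.2 VARIANCE ESTIMATION FROM LONG WINDOWS

Let $w$ be a positive integer with $8w\le\ell$. For $g\in\{0,w\}$, skip $g$ observations on each side of the triple $(y_{i-1},y_i,y_{i+1})$, and take the next two runs of $w$ observations on each side. Center the four run means at their average and multiply by $\sqrt w$. The result $X_i^g$ is Gaussian in a three-dimensional space, with covariance $\sigma^2I_3$.

With $S(x)=\sin|x|/|x|$, define
$$G_i=-D_{i-1}D_i,\qquad \omega_i=(1+\lambda)S(tX_i^0)-S(tX_i^w),\qquad \hat\sigma^2=\frac{\sum_i\omega_iG_i}{\sum_i\omega_i}.\tag{5}$$
The sums run over windows contained in the block. The product $G_i$ goes back to Roll (1984). In expectation, the weights suppress triples that contain a jump and favor triples that lie near one.

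**Algorithm 1: Variance estimation on a block**

*Input:* the block, $(a,s,\ell)$ and a large constant $M$.

1. If $J_m(1)\le Mr(m)$, return (2) or (4), according to whether the first or second term attains the minimum in $J_m(1)$.
2. Otherwise, let $w$ be the largest integer with $J_m(w)>Mr(m)$.
3. If the first term attains $J_m(w)$, return (5) with $\lambda=1/M$ and $t^2=\log(e+mp^2a^2/w)/(2K)$. If the second does, return (5) with $\lambda=1/(\sqrt mJ_m(w))$ and $t=1$.

Appendix A.2 shows that, for suitable $M=M_\eta$, the error is at most $C_\eta r(m)$ with probability at least $1-\eta$.

### 3.3 VARIANCE CHANGE-POINT DETECTION

**Algorithm 2: Detection and localization**

1. Apply Algorithm 1 to the first and last $\lfloor n/4\rfloor$ observations to obtain $\hat\sigma^2$ and $\hat\delta^2$.
2. Declare a change if $|\hat\delta^2-\hat\sigma^2|>2Cr(n)$, with $C$ from Theorem 4.1.
3. Round $|\hat\delta^2-\hat\sigma^2|$ down to a power of two, $\hat\rho$. Take the least $m\le n/8$ with $C_{1/4}r(m)\le\hat\rho/10$. If there is none, return $\hat\tau=\lfloor n/2\rfloor$.
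4. Apply Algorithm 1, with $\eta=1/4$, to consecutive blocks of length $m$. Label each block by the nearer of $\hat\sigma^2$ and $\hat\delta^2$. Return the block boundary at which a single switch disagrees with the fewest labels.

For errors of unknown distribution, let $\psi(x)=e^{-x^2}$ and define
$$W_i=\psi(D_{i-1})+\psi(D_i)-\psi(D_{i-1}+D_i),\qquad T_n=\frac{\max_k|\sum_{i\le k}(W_i-\bar W)|}{\sqrt{n|\hat v|}}.$$
Here $\hat v$ is the sum of the sample autocovariances of $(W_i)$ at lags $-2,\dots,2$.

## 4 THEORETICAL RESULTS

In Theorems 4.1 and 4.2, $\eta\in(0,1/2)$ is arbitrary and $n\ge n_0$. All constants, including $n_0$, depend only on $(\alpha,L,K,\eta)$. In particular, they do not depend on $s$ or $\ell$.

**Theorem 4.1 (Detection and Estimation).**

*(i) Uniformly over the model, with probability at least $1-\eta$,*
$$\max\{|\hat\sigma^2-\sigma^2|,\ |\hat\delta^2-\delta^2|\}\le Cr(n).$$
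*Hence Algorithm 2 has level $\eta$, and has power at least $1-\eta$ whenever $\rho>4Cr(n)$.*

*(ii) If $0<\rho\le cr(n)$, the two worst-case error probabilities of any test of no change against a change of size $\rho$ sum to at least $1-\eta$. Moreover, for some mean and some constant variance, any variance estimator errs by at least $cr(n)/2$ with probability at least $(1-\eta)/2$.*

**Corollary 4.1.** *Let $s\ell\le n$.*

*(a) The minimax rate is $n^{-1/2}$ if and only if $\alpha\ge1/4$ and $s=O(\sqrt\ell\,n^{\alpha+1/2})$.*

*(b) If $s=O(n^{3/4})$, the rate is $n^{-1/2}+n^{-2\alpha}$, as it is without jumps.*

*(c) If $s\ell\asymp n$, the rate is $n^{-1/2}+n^{-2\alpha}+\ell^{-1}n^{-(1+4\alpha)/6}$. For fixed $\ell$, this gives*
$$r(n)\asymp\begin{cases}n^{-2\alpha},&\alpha\le1/8,\\ n^{-(1+4\alpha)/6},&1/8\le\alpha\le1/2,\\ n^{-1/2},&\alpha\ge1/2.\end{cases}$$

For $1/4\le\alpha<1/2$, drift alone permits the parametric rate, and so do jumps alone. Together they need not. A drift increment of size $a$ beside a jump of size $\kappa$ shifts $\mathbb EG_i$ by $a\kappa$. The lower bound shows that many such pairs can imitate additional white noise in the whole distribution of the data. The condition $\ell\ge2$ cannot be dropped, because $\ell=1$ admits isolated outliers.

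**Theorem 4.2 (Localization).** *Let $C'r(n)\le\rho\le K-1$, and put*
$$\Delta(\rho)=\frac1{\rho^2}+\min\left\{\frac{sa}{\rho\sqrt{\ell\log(e+sa\rho/\sqrt\ell)}},\ \frac1{\rho^2}\Big(\frac{sa^2}{\ell^2}\Big)^{2/3},\ \frac{a^4}{\ell^6\rho^6}\right\}.$$
*With suprema over all parameters whose change has size $\rho$,*
$$\sup\mathbb P\{|\hat\tau-\tau|>C'\Delta(\rho)\}\le\eta,\qquad \inf_{\tilde\tau}\sup\mathbb P\{|\tilde\tau-\tau|\ge c\Delta(\rho)\}\ge c.$$

If $\alpha\ge1/2$, then $\Delta(\rho)\asymp\rho^{-2}$, the known-mean rate. A change of fixed size is located with error $O_P(1)$ for every $\alpha>0$ and any number of jumps.

**Theorem 4.3 (Asymptotic Null Distribution under Arbitrary Errors).** *Let the $\epsilon_i$ be i.i.d. from any fixed nondegenerate distribution. Suppose that $\alpha>1/4$ and $s=o(n^{\min(1,\alpha+1/2)})$. If $\sigma=\delta$, then $T_n$ converges in distribution to $\sup_{[0,1]}|B_0|$, where $B_0$ is a Brownian bridge. If $\sqrt n\rho\to\infty$, then $T_n\to\infty$ in probability.*

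No moments are required. By comparison, Anonymous (2026, Table 3) reports a null rejection rate of $0.436$ for the Gaussian likelihood-ratio test at nominal level $0.05$, with $t_5$ errors and $n=2000$.

## 5 CONCLUSION AND DISCUSSION

A variance change can be detected and located optimally without finding the mean jumps. Their entire cost is the interaction term $J_n(\ell)$, which does not affect the rate for trends of Sobolev order at least one.

The results have three limitations. The sharp rates concern independent Gaussian errors and one variance change away from the endpoints. Algorithm 1 uses $(a,s,\ell)$, and we do not settle adaptation to them, although (2) with $t=1$ is rate-optimal for all $s$ and $\ell$ when $\alpha\ge1/2$. Finally, constants are not optimized, and we report no numerical study.

## REFERENCES

Anonymous. Detection and localization of multi-type parameter changes in non-stationary data. Submitted to ICLR 2027, 2026.

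V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 14, 1961.

T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38, 2010.

J. Chen and A. K. Gupta. Testing and locating variance changepoints with application to stock prices. *JASA*, 92, 1997.

L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.*, 49, 2021.

Z. Gao, Z. Shang, P. Du, and J. L. Robertson. Variance change point detection under a smoothly-changing mean trend with application to liver procurement. *JASA*, 114, 2019.

N. Hao, Y. S. Niu, and H. Xiao. Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.*, 17, 2023.

C. Inclán and G. C. Tiao. Use of cumulative sums of squares for retrospective detection of changes of variance. *JASA*, 89, 1994.

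S. Kotekal and S. Kundu. Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424, 2023.

X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang. Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.

B. Matérn. *Spatial Variation*. Statens Skogsforskningsinstitut, 1960.

H.-G. Müller and U. Stadtmüller. Discontinuous versus smooth regression. *Ann. Statist.*, 27, 1999.

F. Pein. Change-point regression with a smooth additive disturbance. arXiv:2112.03878, 2021.

R. Roll. A simple implicit measure of the effective bid-ask spread in an efficient market. *J. Finance*, 39, 1984.

S. K. Schmidt, M. Wornowizki, R. Fried, and H. Dehling. An asymptotic test for constancy of the variance under short-range dependence. *Ann. Statist.*, 49, 2021.

I. Tecuapetla-Gómez and A. Munk. Autocovariance estimation in regression with a discontinuous signal and m-dependent errors: A difference-based approach. *Scand. J. Stat.*, 44, 2017.

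L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36, 2008.

W. Wu and Z. Zhou. Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307, 2019.

## A PROOFS OF THE MAIN THEOREMS

Constants $c,C$ may change from line to line. We take $m\le n$ and $n$ large, so that $a\sqrt{\log n}$ is small. Upper bounds are trivial for bounded $m$, so in proving them we also take $m$ large.

### A.1 TECHNICAL LEMMAS

The first two lemmas concern a block with constant variance.

**Lemma A.1.** *With probability at least $1-\eta$, the error of (2) is at most*
$$C\{m^{-1/2}+a^2+pa/\sqrt{\log(e+mp^2a^2)}\},$$
*and the error of (4) is at most $C\{m^{-1/2}+a^2+(pa^2/\sqrt m)^{1/3}\}$.*

**Lemma A.2.** *Let $8w\le\ell$, $pm\ge1$, $t\ge1$ and $\varepsilon=te^{Kt^2/2}/(\lambda\sqrt m)$. There is $c_0>0$ such that, if*
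$$\max\{\lambda,\ t^2a^2w^3/\lambda,\ w\varepsilon^2\}\le c_0,\tag{6}$$
*then with probability at least $1-\eta$ the error of (5) is at most*
$$C\Big[\varepsilon+a^2+\frac a{t\sqrt w}\min\{p,\sqrt{\lambda p/w}\}\Big].$$

**Lemma A.3.** *Let $E$ be an interval of $m$ indices, and fix any variances in $[1,K]$ outside $E$. If $\rho\le cr(m)$, there are priors $\Pi_0,\Pi_1$ on $\mathcal M(a,s,\ell)$ with the following property. The law of $y$ under $\Pi_0$ with variance $1$ on $E$ is within total variation $\eta$ of its law under $\Pi_1$ with variance $1+\rho$ on $E$.*

**Proof of Lemma A.1.** All empirical averages below have bounded, 2-dependent summands, so their standard deviations are $O(m^{-1/2})$. At least one of $|d_{i-1}|,|d_i|$ is at most $a$, and
$$\cos x+\cos x'-\cos(x+x')-1=4\sin\frac x2\sin\frac{x'}2\cos\frac{x+x'}2.\tag{7}$$
Thus the average in (2) has mean $e^{-\sigma^2t^2}\{1+O(t^2a^2+ta(p+1/m))\}$. With $z=pa\sqrt m$, its relative stochastic error is $O_P((e+z^2)^{1/4}/\sqrt m)$. Both relative errors are small. Taking logarithms proves the first claim, since $(e+z^2)^{1/4}\le C\{1+z/\sqrt{\log(e+z^2)}\}$.

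The first inequality in (3) follows from (7) and Cauchy–Schwarz over the at most $2(pm+1)$ terms that contain a jump. The second follows from $\gamma=\operatorname{ave}(1-\cos d_{i-1})(1-\cos d_i)$.

The vector subtracted in (4), evaluated at the truth, is $\mathbb E\hat\phi$. With high probability, its true and fitted values therefore differ by at most $\varepsilon=C/\sqrt m$. Both parameters satisfy (3). Mark by a prime the one with the larger variance, and let $x\ge0$ be the difference of the variances. Then
$$\phi'=(e^x\phi_1,e^x\phi_2,e^{3x}\phi_3)+O(\varepsilon).$$
Consequently $1+\beta'=e^x(1+\beta)+O(\varepsilon)$ and $V'\le e^xV+O(\varepsilon)$. By (3),
$$x\le C(\varepsilon+a^2+a\sqrt{pV}).$$

Suppose that $x\ge M_1(\varepsilon+a^2)$ for a large constant $M_1$, since otherwise we are done. Then $x^2\le Ca^2pV$. It follows that $x$, $|\beta|$ and $\gamma$ are all at most $CV/M_1$. Taylor expansion gives
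$$0\le\gamma'=\gamma+x(-V+3\gamma+\beta)+O(x^2+\varepsilon)\le-xV/4+C\varepsilon,$$
where we used $\gamma\le a^2V\le xV/M_1$. Hence $x^3\le Ca^2p\,xV\le Ca^2p\varepsilon$. ∎

**Proof of Lemma A.2.** The function $S(x)$ is the average of $\cos\langle\theta,x\rangle$ over the unit sphere of $\mathbb R^3$. Therefore
$$\mathbb E\omega_i=e^{-\sigma^2t^2/2}\Omega_i,\qquad \Omega_i=(1+\lambda)S(t\mathbb EX_i^0)-S(t\mathbb EX_i^w).$$
We use the bounds $1-S(x)\asymp|x|^2\wedge1$, $|S(x)|\le1\wedge|x|^{-1}$ and $|\nabla S(x)|\le C(|x|\wedge|x|^{-1})$.

Split $\mu$ into a step function with the jump sizes $\kappa_j$ and a drift with increments at most $a$. A window spans $6w+2\le\ell$ increments, so it contains at most one jump. The drift moves $t\mathbb EX_i^g$ by at most $u=8taw^{3/2}$. Put
$$\xi_j=t\sqrt w|\kappa_j|,\qquad \bar\xi_j=\xi_j\wedge1,\qquad H=w\sum_j\bar\xi_j^2.$$

*Step 1: the weights.* First omit the drift. A window without a jump has $\Omega_i=\lambda$. In a window containing jump $j$ we have $|t\mathbb EX_i^g|\le\xi_j$, so $|\Omega_i-\lambda|\le C\bar\xi_j^2$.

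As the window slides past this jump, there are $2g+4$ positions at which the jump lies between the left and right runs. At these positions $|t\mathbb EX_i^g|=\xi_j$. The other positions give the same list of nonzero vectors for $g=0$ as for $g=w$. The sum of $S(t\mathbb EX_i^0)-S(t\mathbb EX_i^w)$ over the passage is thus exactly $2w\{1-S(\xi_j)\}$. For small $\lambda$, the sum of $\Omega_i-\lambda$ over the passage is at least $cw\bar\xi_j^2$. At most two passages are cut short by the ends of the block, and the ends cost $O(w)$ in total.

Restoring the drift changes the $\Omega_i$ by a total absolute amount of at most
$$C\Big(uw\sum_j\bar\xi_j+u^2m\Big)\le C(u\sqrt{mH}+u^2m).$$
By (6), $u^2\le64c_0\lambda$ and $w\le c_0\lambda m$. For small $c_0$ we conclude that
$$c(\lambda m+H)\le\sum_i\Omega_i\le\sum_i|\Omega_i|\le C(\lambda m+H).\tag{8}$$

*Step 2: bias.* The variable $G_i$ is independent of $\omega_i$ and has mean $\sigma^2-d_{i-1}d_i$. If the triple contains no jump, then $|d_{i-1}d_i|\le a^2$. If it contains jump $j$, then $|d_{i-1}d_i|\le a|\kappa_j|$, and both vectors $t\mathbb EX_i^g$ lie within $u$ of one vector of length $\xi_j$. The bounds on $S$ and $\nabla S$ then give $\xi_j|\Omega_i|\le C(\lambda\bar\xi_j+u\bar\xi_j^2)$. Hence
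$$\sum_i|d_{i-1}d_i\Omega_i|\le Ca^2(\lambda m+H)+\frac{Ca\lambda}{t\sqrt w}\sum_j\bar\xi_j.$$
Now $\sum_j\bar\xi_j\le\min\{2pm,\sqrt{2pmH/w}\}$ and $\lambda m+H\ge\max\{\lambda m,\sqrt{\lambda mH}\}$. Dividing by (8) yields the last two terms of the claimed bound.

*Step 3: fluctuations.* Write $\bar G_i=G_i-\mathbb EG_i$ and $k_i=1+|d_{i-1}|+|d_i|$, so that $\|\bar G_i\|_{L^2}\le Ck_i$. For $X=X_i^g$,
$$|S(tX)|+|\nabla S(tX)|\le\frac C{1+|X|},\qquad \mathbb E(1+|X|)^{-2}\le C(1+|\mathbb EX|)^{-2}\le Ck_i^{-2}.$$
Let $\nabla_j$ denote the gradient in the triple centered at $j$. Each observation enters $X$ with a coefficient of norm at most $w^{-1/2}$, so
$$k_i\|\omega_i\|_{L^2}\le C,\qquad k_i\|\nabla_j\omega_i\|_{L^2}\le Ct/\sqrt w.$$

For $|i-j|\ge3$, condition on all observations outside the two triples. The conditional mean of $\bar G_i\omega_i\bar G_j\omega_j$ factors into those of $\bar G_i\omega_j$ and $\bar G_j\omega_i$. The Gaussian Poincaré inequality and Cauchy–Schwarz bound its expectation in absolute value by
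$$Ck_ik_j\|\nabla_i\omega_j\|_{L^2}\|\nabla_j\omega_i\|_{L^2}\le Ct^2/w.$$
The expectation is $O(1)$ for $|i-j|\le2$ and zero for $|i-j|>8w$. Thus $\operatorname{Var}\sum_i\bar G_i\omega_i\le Cmt^2$.

Separating the triples that contain a jump from the others gives
$$\operatorname{Var}\sum_id_{i-1}d_i\omega_i\le C(a^2pm+a^4mw)\le Cm.$$
Finally, $\operatorname{Var}\sum_i\omega_i\le Cmw$. By (6), (8) and Chebyshev's inequality, the denominator of (5) exceeds half its mean with probability at least $1-\eta/2$. With the same probability, the fluctuation of $\sum_i(G_i-\sigma^2)\omega_i$ is at most $C\varepsilon$ times that mean. ∎

**Proof of Lemma A.3.**

*Step 1: a norm.* For an entire function $F(\theta)=\sum_\beta F_\beta\theta^\beta$, with $\beta$ a multi-index, use the norms of Bargmann (1961):
$$\|F\|_v^2=\sum_\beta v^{|\beta|}\beta!\,|F_\beta|^2=\mathbb E|F(\sqrt vZ)|^2.$$
Here $Z$ is a standard complex Gaussian vector. These norms multiply over functions of disjoint coordinates. Cauchy–Schwarz gives
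$$\Big|\sum_iF_{i,\beta-e_i}\Big|^2\le|\beta|\sum_{i:\beta_i>0}|F_{i,\beta-e_i}|^2/\beta_i,$$
and hence $\|\sum_i\theta_iF_i\|_v^2\le v\sum_i\|F_i\|_{2v}^2$. Applying this twice,
$$\Big\|\sum_i\theta_i^2F_i\Big\|_1^2\le2\sum_i\|F_i\|_4^2.\tag{9}$$

Let $\varphi$ be a centered product Gaussian density with all variances at least $1$, and put $\mathcal HF=\sum_\beta F_\beta(-\partial)^\beta\varphi/\varphi$. Orthogonality of the Hermite polynomials gives $\|\mathcal HF\|_{L^2(\varphi)}\le\|F\|_1$. The map $\mathcal H$ preserves products over disjoint coordinates. If $F$ is the Laplace transform of a signed measure $\Lambda$ with $\int e^{|U|^2}|\Lambda|(dU)<\infty$, then $\Lambda*\varphi=\varphi\,\mathcal HF$. Multiplying $F$ by $\theta_i^2$ applies $\partial_i^2$ to this density.

*Step 2: the classical terms.* It suffices to treat the largest term of $r(m)$. For $m^{-1/2}$, take $\mu=0$.

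For $a^2$, we follow Wang et al. (2008). Let $\zeta$ be a finitely supported variable matching the first $2k-1$ standard normal moments, where $4\alpha k>1$. Under $\Pi_0$, the $\mu_i$ are independent copies of $\sqrt\rho\,\zeta$ on $E$ and zero elsewhere. Under $\Pi_1$, $\mu=0$. If $\rho\le ca^2$, then $|\mu_i|\le a/2$. By Step 1, the squared Hellinger distance is $O(\rho^{2k})$ per coordinate, and $m\rho^{2k}\to0$.

From now on, $J=J_m(\ell)\ge\max(m^{-1/2},a^2)$ and $\rho\le cJ$. In particular $\ell\le m$. Put $q=p\ell$, $z=pa\sqrt{m/\ell}$ and $\kappa_*=J\sqrt\ell/(pa)$. From (1) and $a^2\le J$,
$$\kappa_*^{-2}\ge\log(e+z^2),\qquad J\sqrt m\le z,\qquad J\sqrt m\,q\kappa_*^2\le1,\qquad a^2\le q\kappa_*^2.\tag{10}$$
Let $\kappa=c_2\kappa_*$ for a small absolute constant $c_2$.

*Step 3: imitating noise at one site.* Choose a real, even Schwartz function $h$ whose Fourier transform equals $1$ on $[-1,1]$. The Fourier transform of $-xh'(x)$ then also equals $1$ there. Define the odd signed measure
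$$\nu(d\xi)=-\kappa^{-2}h'(\xi/\kappa)e^{-16\xi^2}d\xi,$$
and let $\Phi(\zeta)=\int e^{\zeta\xi}\nu(d\xi)$. Then
$$\int(\kappa^2+\xi^2)e^{16\xi^2}|\nu|(d\xi)\le C\kappa,\qquad |\Phi'(\zeta)-1|\le Ce^{-c/\kappa^2}e^{|\zeta|^2/64}\quad(\zeta\in\mathbb C).\tag{11}$$
The first bound follows by scaling. For the second, $\Phi'(\zeta)$ integrates $e^{\zeta\xi-16\xi^2}$ against a kernel whose Fourier transform is bounded and equals $1$ on $[-1/\kappa,1/\kappa]$. At frequency $x$, the Fourier transform of $e^{\zeta\xi-16\xi^2}$ has modulus at most $Ce^{(|\zeta|^2-x^2/2)/64}$. Parseval's identity gives the bound.

Let $B_i$ be the indicator vector of $\{i+1,\dots,i+\ell\}$. If necessary, append coordinates beyond $n$ and discard them at the end. A *mark at $i$* is a vector
$$U=\xi\ell^{-1/2}B_i\pm ae_i\qquad\text{or}\qquad U=\xi\ell^{-1/2}(B_i+e_i)\pm ae_i.$$
It has two jumps at least $\ell$ apart, its other increments are at most $a$, and $|U|^2\le3\xi^2+2a^2$. Let $\nu_i$ be the signed measure on these marks with Laplace transform
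$$\sqrt\ell\left\{\Phi\Big(\frac{\langle B_i,\theta\rangle+\theta_i}{\sqrt\ell}\Big)-\Phi\Big(\frac{\langle B_i,\theta\rangle}{\sqrt\ell}\Big)\right\}\frac{\sinh a\theta_i}a=:\theta_i^2\{1+R_i(\theta)\}.$$
It is symmetric and has total mass zero. Writing the difference as an integral of $\Phi'$ and using (11),
$$|R_i(\theta)|\le C(a^2+e^{-c/\kappa^2})\exp\Big\{2|\theta_i|+\frac{|\theta_i|^2+|\langle B_i,\theta\rangle|^2/\ell}{32}\Big\}.$$
The variables $Z_i$ and $\langle B_i,Z\rangle/\sqrt\ell$ are independent standard complex Gaussians, so the exponential factor at $\theta=2Z$ has a bounded fourth moment. By Cauchy–Schwarz, for every real vector $U$,
$$\|R_ie^{\langle U,\theta\rangle}\|_4\le C(a^2+e^{-c/\kappa^2})e^{4|U|^2}.\tag{12}$$

*Step 4: a path of priors.* Divide $E$ into consecutive cells $E_1,\dots,E_N$ of length $\ell$, the last possibly shorter, so that $N\le2m/\ell$. We enforce the spacing by Matérn (1960) thinning. Let $\chi_j$, $j\in\mathbb Z$, be independent Bernoulli variables with mean $\eta q/16$. Put
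$$A_k=\chi_k\prod_{0<|j-k|\le2}(1-\chi_j),\qquad q_1=\mathbb EA_k\asymp q.$$
Let $\Gamma_k=\sum_{i\in E_k}\nu_i$. By (11), its total variation $\gamma_k$ is at most $C\ell^{3/2}/(a\kappa)\le Cq/J$. For $u\in[0,1]$, define
$$\Lambda_{k,u}=\Big(1-\frac{\rho\gamma_k}{2q_1}\Big)\delta_0+\frac\rho{2q_1}(|\Gamma_k|-u\Gamma_k),$$
where $\delta_0$ is the point mass at zero. Since $\rho\le cJ$, this is a symmetric probability measure with mass at least $1/2$ at zero. Denote its Laplace transform by $M_k$, and set $M_k=1$ for $k\notin[1,N]$. By (10), (11) and symmetry,
$$\int|U|^2e^{4|U|^2}d\Lambda_{k,u}\le C\kappa^2,\qquad \|M_k-1\|_4\le C\kappa^2,\qquad \mathcal HM_k\ge1/2.\tag{13}$$

Draw $U_k\sim\Lambda_{k,u}$ independently and set $\mu=\sum_{k=1}^NA_kU_k$. Active cells are at least three apart. Their marks therefore have disjoint supports, and all jumps are at least $\ell$ apart. By Markov's inequality, there are more than $s$ jumps with probability at most $\eta/4$.

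Let $\varphi_u$ be the noise density with variance $1+u\rho$ on $E$, and use it to define $\mathcal H$. Given $\chi$, the density of $y$ is $f_u(y\mid\chi)=\varphi_u\prod_j(\mathcal HM_j)^{A_j}$. Write $f_u$ for the marginal density.

*Step 5: local cancellation.* The heat equation and the definition of $\Lambda_{k,u}$ give
$$\partial_uf_u=\frac\rho2\varphi_u\sum_k\mathcal H\,\mathbb E_\chi\sum_{i\in E_k}\theta_i^2\Big\{\prod_jM_j^{A_j}-(1+R_i)\frac{A_k}{q_1}\prod_{j\ne k}M_j^{A_j}\Big\}.$$
Let $\mathcal G_k=\sigma(\chi_j:|j-k|>6)$. The factors with $|j-k|>8$ are $\mathcal G_k$-measurable. The $k$th expectation therefore equals $\mathbb E_\chi[F_k\prod_{|j-k|>8}M_j^{A_j}]$, where
$$F_k=\sum_{i\in E_k}\theta_i^2(g_k-\tilde g_k-R_i\tilde g_k),$$
$$g_k=\mathbb E\Big[\prod_{|j-k|\le8}M_j^{A_j}\,\Big|\,\mathcal G_k\Big],\qquad \tilde g_k=\mathbb E\Big[\prod_{0<|j-k|\le8}M_j^{A_j}\,\Big|\,\mathcal G_k,A_k=1\Big].$$

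The subproduct over $5\le|j-k|\le8$ is independent of $A_k$ given $\mathcal G_k$, so it has the same mean under both conditionings. Each full product differs from this subproduct only if one of its factors with $|j-k|\le4$ is active. Under the respective conditioning, this has probability $O(q)$. By (13), $\|g_k-\tilde g_k\|_4\le Cq\kappa^2$. By (12) and (13), $\|R_i\tilde g_k\|_4\le C(a^2+e^{-c/\kappa^2})$. Now (9) and (10) give, for small $c_2$,
$$\|F_k\|_1\le C\sqrt\ell\,(q\kappa^2+a^2+e^{-c/\kappa^2})\le\frac{C\sqrt\ell}{J\sqrt m}.\tag{14}$$

*Step 6: summing the local errors.* If $A_j=1$ with $|j-k|=9$, then $\chi$ vanishes at the two cells next to $j$ on the side of $k$. Hence $F_k$ shares no coordinate with any active factor having $|j-k|>8$. It follows that
$$\partial_uf_u=\frac\rho2\,\mathbb E_\chi\Big[f_u(y\mid\chi)\sum_kY_k\Big],\qquad Y_k=\frac{\mathcal HF_k}{\prod_{|j-k|\le8}(\mathcal HM_j)^{A_j}}.$$
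Under the joint law of $(\chi,y)$, we have $\mathbb EY_k=\mathbb EF_k(0)=0$. The last bound in (13) gives $\mathbb EY_k^2\le2^{17}\mathbb E\|F_k\|_1^2$. Moreover, $Y_k$ depends only on the Bernoulli variables, marks and errors within twelve cells of $k$, so the sequence $(Y_k)$ is 24-dependent. By (14),
$$\int|\partial_uf_u|\,dy\le\frac\rho2\Big\{\mathbb E\Big(\sum_kY_k\Big)^2\Big\}^{1/2}\le C\rho/J.$$
Integrating over $u$ bounds the total variation between $f_0$ and $f_1$ by $\eta/2$ when $c$ is small. Conditioning the two priors on having at most $s$ jumps adds at most $\eta/2$. ∎

### A.2 PROOF OF THEOREM 4.1

We first show that Algorithm 1 has error at most $C_\eta r(m)$ with probability at least $1-\eta$. In its Step 1 this is Lemma A.1.

Otherwise, note that $J_m$ is decreasing and $J_m(w)\le2^{2/3}J_m(2w)$. For $M>4$, the selected $w$ therefore satisfies $8w\le\ell$, and $b=J_m(w)$ satisfies $Mr(m)<b\le2Mr(m)$. Also $pm\ge1$, $pw\le1$ and $b^2w\le a^2$. We apply Lemma A.2 in each case.

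- If the first term attains $b$, put $z=pa\sqrt{m/w}\ge M$. For large $M$ we have $t\ge1$. Moreover, $taw^{3/2}\le pwa^2/b\le1/M$ and $\varepsilon=Mt(e+z^2)^{1/4}/\sqrt m\le CMb$. The bias term $pa/(t\sqrt w)$ equals $\sqrt{2K}\,b$.
- If the second term attains $b$, then $\lambda=b^2w^2/(pa^2)\le1/M$. Hence $a^2w^3/\lambda=pwa^4/b^2\le M^{-2}$ and $\varepsilon=e^{K/2}b$. The bias term $a\sqrt{\lambda p}/w$ equals $b$.

In both cases $w\varepsilon^2\le CM^2a^2\to0$. So (6) holds for large $M$ and $n$, and the error is at most $Cr(m)$.

Next put $\tilde r(m)=m^{-1/2}+J_m(\ell)$. With $z=pa\sqrt{m/\ell}$,
$$\sqrt m\,\tilde r(m)=1+\min\{z/\sqrt{\log(e+z^2)},\ (z^2/(p\ell))^{1/3}\}.\tag{15}$$
For $m\le s\ell$, this gives $\tilde r(m)\asymp m^{-1/2}+a^{2/3}\ell^{-1}m^{-1/6}$. For $m\ge s\ell$, each term of $\tilde r$ has logarithmic derivative with respect to $\log m$ in $[-1,-1/2]$. Consequently,
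$$c(m/m')\,\tilde r(m)\le\tilde r(m')\le C(m/m')^{1/6}\,\tilde r(m),\qquad m\le m'.\tag{16}$$
Thus $r(\lfloor n/4\rfloor)\asymp r(n)$, which proves (i).

For (ii), apply Lemma A.3 and Le Cam's two-hypothesis argument. For testing, take $E$ to be the second half of the sample, with variance $1$ elsewhere. For estimation, take $E$ to be the whole sample. ∎

### A.3 PROOF OF COROLLARY 4.1

Since $p\ell\le1$, the right side of (15) is bounded exactly when $z$ is bounded. This proves (a). For (b), use $pa\le Cn^{-1/4}a\le C(n^{-1/2}+a^2)$. For (c), $p\ell\asymp1$, so (15) is of order $1+z^{2/3}$. ∎

### A.4 PROOF OF THEOREM 4.2

Let $m_\rho=\min\{m:\tilde r(m)\le\rho\}$. Both terms of $J_m(\ell)$ increase with $p$. Hence $J_m(\ell)$ is the least of the four expressions obtained by substituting $p=s/m$ and $p=1/\ell$. By (15), the logarithmic expression with $p=1/\ell$ can be omitted without changing the order of $\tilde r$. Equating the other three to $\rho$ and using (16) gives $m_\rho\asymp\Delta(\rho)$.

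*Upper bound.* For large $C'$, the estimates in Step 1 of Algorithm 2, tuned for failure probability $\eta/2$, are within $\rho/8$ of their targets with probability at least $1-\eta/2$. On this event $\hat\rho\in[3\rho/8,5\rho/4]$, so $\hat\rho$ takes one of at most two deterministic values. Fix one. By (16), the least $m$ with $C_{1/4}r(m)\le\hat\rho/10$ is at most $Cm_\rho$. If it exceeds $n/8$, the claim is trivial.

Otherwise, call a constant-variance block *bad* if its estimate errs by more than $\rho/8$. Blocks are bad independently, each with probability at most $1/4$. On the event above, every constant-variance block that is not bad is labeled correctly. An error exceeding $(k+1)m$ thus requires that, for some $j\ge k$, at least half of the $j$ such blocks nearest to $\tau$ on one side are bad. By Hoeffding's inequality, this has probability at most $2\sum_{j\ge k}e^{-j/8}$. Choose $k$ large and sum over the two values of $\hat\rho$.

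*Lower bound.* We have $m_\rho\le n$. If $m_\rho$ exceeds a large constant, take $m=\lfloor c'm_\rho\rfloor$ with $c'$ small. By (16), $\rho\le cr(m)$. Put $\tau_0=\lceil n/4\rceil$, $\sigma^2=1$ and $\delta^2=1+\rho$. Lemma A.3 with $E=(\tau_0,\tau_0+m]$ gives two laws within total variation $\eta$ whose change-points are $\tau_0$ and $\tau_0+m$. Under one of them, any estimator errs by at least $m/2$ with probability at least $(1-\eta)/2$.

If $m_\rho$ is bounded, compare $\tau_0$ with $\tau_0+1$ under $\mu=0$. The total variation is bounded away from one. ∎

### A.5 PROOF OF THEOREM 4.3

Let $\sigma=\delta$, and let $W_i^0$ be $W_i$ computed with $\mu=0$. The function $\Psi(x)=\mathbb E\psi(x+\sigma(\epsilon_1-\epsilon_2))$ has bounded first and second derivatives. Therefore
$$\mathbb E(W_i-W_i^0)=\Psi(d_{i-1})+\Psi(d_i)-\Psi(d_{i-1}+d_i)-\Psi(0)$$
is $O(a)$ for triples that contain a jump and $O(a^2)$ otherwise. The total bias is $O(sa+na^2)=o(\sqrt n)$.

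Also $\sum_i\mathbb E(W_i-W_i^0)^2=O(s+na^2)=o(n)$. Kolmogorov's inequality, applied to three subsequences of independent terms, shows that the partial sums of $W_i-W_i^0$ are uniformly $o_P(\sqrt n)$.

The sequence $(W_i^0)$ is bounded, stationary and 2-dependent. Let $\psi_1$ and $\psi_2$ be the linear and degenerate Hoeffding components of $\psi(\sigma(\epsilon_1-\epsilon_2))$. The long-run variance of $(W_i^0)$ is $v=4\operatorname{Var}\psi_1+5\operatorname{Var}\psi_2$. It is positive, because $|\epsilon_1-\epsilon_2|$ is almost surely constant only for a degenerate law. The mean-square bound above also gives $\hat v\to v$ in probability. The functional central limit theorem for 2-dependent sequences yields the null limit.

Under a change, the same bias bounds hold on each side of $\tau$. The derivative of $\mathbb Ee^{-\sigma^2(\epsilon_1-\epsilon_2)^2}$ in $\sigma^2$ is negative and bounded away from zero on $[1,K]$. The cumulative sum at $\tau$ therefore has absolute value at least $cn\rho-O_P(\sqrt n)$. Since $\hat v$ is bounded, $T_n\to\infty$ in probability. ∎
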